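# The Split Common Fixed Point Problem by the Hybrid Method for Generalized Demimetric Mappings with Unknown Signs

Claude

*Autonomous unpublished manuscript*

We study the split common fixed point problem for two sequences of generalized demimetric mappings satisfying condition (I), the first on a uniformly convex and smooth Banach space and the second on a smooth Banach space. The problem is assumed to have a solution. Neither the values nor the signs of the demimetric constants are known, and the signs may vary arbitrarily. We give two hybrid methods whose outputs converge strongly to the nearest solution when the constants are bounded or grow slowly enough.

Suppose that the first space has modulus of convexity of power type $p$. With one evaluation of each mapping, the constants may be $O(c_n)$ for any given nondecreasing $\{c_n\}$ with $\sum 1/(nc_n^p)=\infty$. With two evaluations, they may be $O(n^\alpha)$ for any $\alpha<1/(p+1)$. If the space also contains $\ell^p$, then the series condition is necessary for deterministic methods with one evaluation, and no deterministic method with a fixed number of evaluations improves the exponent.

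*Keywords:* Split common fixed point problem, generalized demimetric mapping, hybrid method, metric projection, modulus of convexity.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J26.

## 1. Introduction

Let $J$ be the duality mapping of a smooth Banach space $E$ and let $\theta\neq0$. Following Kawasaki and Takahashi [10], a mapping $U\colon E\to E$ whose fixed point set $F(U)$ is nonempty is called *$\theta$-generalized demimetric* if

$$\theta\langle x-q,J(x-Ux)\rangle\ge\|x-Ux\|^2,\quad\forall x\in E,\ q\in F(U).\tag{1}$$

Positive values of $\theta$ give the demimetric mappings of [26], and negative values are the new feature of the class. The value $Ux\ne x$ determines a hyperplane through $x$, and the sign of $\theta$ tells on which side of it the fixed points lie.

Given mappings $S$, $T$ and a bounded linear operator $A$, the *split common fixed point problem* [7, 15] asks for a point of $F(S)\cap A^{-1}F(T)$. It contains the split feasibility problem [6]. Takahashi, Wen and Yao solved it for sequences of generalized demimetric mappings by the hybrid method [4, 8, 16, 19, 22]. Condition (I) is recalled in Definition 2.3.

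**Theorem 1.1.** ([28, Theorem 3.3]) *Let $E$ and $V$ be uniformly convex and smooth, and let $A\colon E\to V$ be bounded, linear and nonzero. Let $S_n\colon E\to E$ and $T_n\colon V\to V$ be $\theta_n$- and $\tau_n$-generalized demimetric, respectively. Assume that both sequences satisfy condition (I) and that $\mathbf G=\bigcap_nF(S_n)\cap A^{-1}(\bigcap_nF(T_n))\ne\emptyset$. Choose parameters with*

$$0<\theta_nk_n\le c,\quad \tau_nh_n>0,\quad |h_n|\ge a>0,\quad |k_n|\ge b>0,\quad 0<r_0\le r_n\le\frac1{\tau_nh_n\|A\|^2}.$$

*Starting from $x_1\in E$, put*

$$\begin{cases}z_n=x_n-r_nh_nJ_E^{-1}A^*J_V(Ax_n-T_nAx_n),\quad y_n=(1-k_n)z_n+k_nS_nz_n,\\ C_n=\{z:\langle z_n-z,J_E(x_n-z_n)\rangle\ge0\},\\ D_n=\{z:\theta_nk_n\langle z_n-z,J_E(z_n-y_n)\rangle\ge\|z_n-y_n\|^2\},\\ Q_n=\{z:\langle x_n-z,J_E(x_1-x_n)\rangle\ge0\},\quad x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_1.\end{cases}$$

*Then $x_n\to P_{\mathbf G}x_1$.*

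The other main result of [28], Theorem 3.2 there, treats a Hilbert space $E$ and a smooth, strictly convex and reflexive $V$. In both theorems the hypotheses force $\{\theta_n\}$ and $\{\tau_n\}$ to be bounded, and the iteration needs the sign of every $\theta_n$ and $\tau_n$. Self-adaptive step sizes are known to remove the need for $\|A\|$ in split problems [11, 14], and demiclosedness can be weakened by keeping all the half-spaces [3]. These methods, like those of [10, 27], rely on knowing which side of each hyperplane to keep.

In this paper, we remove this information and determine what its absence costs. We keep the setting of Theorem 1.1, except that $V$ need only be smooth. Our methods use none of $\theta_n$, $\tau_n$, their signs or $\|A\|$. Both converge strongly to the nearest point of $\mathbf G$ whenever the constants are bounded, so they cover all the problems in the two main theorems of [28]. If $E$ has modulus of convexity of power type $p$, we prove the following.

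- With one evaluation of each mapping, as in Theorem 1.1, it suffices that $|\theta_n|+|\tau_n|=O(c_n)$ for a given nondecreasing $\{c_n\}$ with $\sum1/(nc_n^p)=\infty$ (Theorem 3.2).
- With two evaluations, a method with no parameters allows $|\theta_n|+|\tau_n|=O(n^{1/(p+1)}/\log^4(n+1))$ (Theorem 3.5).
- If $E$ also contains $\ell^p$, the series condition is necessary for deterministic methods with one evaluation. The exponent $1/(p+1)$ is optimal for deterministic methods with any fixed number $\ell\ge2$ of evaluations (Theorem 3.7).

In an infinite-dimensional Hilbert space, one evaluation thus permits growth like $\sqrt{\log n}$ but not like $\log n$. A second evaluation raises the critical growth to $n^{1/3}$, and no fixed number of further evaluations raises this exponent. Known signs would permit $n^{1/2}$ (Remark 3.3).

Our methods work in stages. The convergent sequence consists of the outputs of the stages, not of all the evaluation points. Every projection is onto an intersection of two half-spaces, but the methods store lists of points that can be very long. We count evaluations only.

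Several ideas are borrowed. The weights in Theorem 3.5 follow the weighted majority algorithm [13] and searching with lies [21]. Generating candidates by guessing the times of mistakes comes from [5]. Centroids of reweighted measures are used against corrupted answers in finite dimensions in [20]. The lower bounds are resisting oracle arguments in the sense of [17]. Unknown orientation also occurs in adaptive control [18] and in undecided linear programming [2], where the oracle does reveal the side of a violated constraint.

## 2. Preliminaries

All spaces are real, and $B(u,r)$ denotes the closed ball with center $u$ and radius $r$. The modulus of convexity of $E$ is

$$\delta(t)=\inf\{1-\|x+y\|/2:\|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge t\},\quad0<t\le2.$$

The function $\delta(t)/t$ is nondecreasing [12, Section 1.e]. The space $E$ is uniformly convex if $\delta>0$. It is *of power type* $p\ge2$ if $\delta(t)\ge Kt^p$ for some $K>0$. Hilbert spaces are of power type $2$, and $L^r$, $1<r<\infty$, is of power type $\max\{r,2\}$.

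Let $E$ be uniformly convex and smooth. Then $E$ is reflexive and has the Kadec-Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The mapping $J$ is a homogeneous bijection onto $E^*$, and $J^{-1}$ is norm continuous. Every nonempty closed convex set $C$ has a metric projection $P_C$; see [23].

**Lemma 2.1.** ([23]) *Let $E$ be uniformly convex and smooth, let $C\subset E$ be closed and convex, and let $w\in C$. Then $w=P_Cu$ if and only if $\langle w-z,J(u-w)\rangle\ge0$ for all $z\in C$.*

Fix $u\in E$ and put

$$Q(w)=\{z\in E:\langle w-z,J(u-w)\rangle\ge0\}.$$

Then $Q(u)=E$. By Lemma 2.1, we have $w=P_{Q(w)}u$, and $C\subset Q(P_Cu)$ for every nonempty closed convex set $C$.

**Lemma 2.2.** *Let $E$ be uniformly convex and smooth. If $w'\in Q(w)$, $\|w'-w\|\ge\gamma>0$ and $\|w'-u\|\le r$, then*

$$\|w'-u\|\ge\|w-u\|+r\delta(\gamma/r).$$

**Proof.** Put $t=\|w'-u\|$. Then $\|w-u\|\le t$, and so $\gamma\le2t$. Since $(w+w')/2\in Q(w)$, we have

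$$\|w-u\|\le\|(w+w')/2-u\|\le t-t\delta(\gamma/t).$$

Finally, $t\le r$ and the monotonicity of $\delta(s)/s$ give $t\delta(\gamma/t)\ge r\delta(\gamma/r)$. □

In any smooth space, the fixed point set of a generalized demimetric mapping is closed and convex (compare [10]). Indeed, it equals the set of points $q$ that satisfy the inequality in (1) for every $x$, as the choice $x=q$ shows.

**Definition 2.3.** ([1]) A sequence $\{U_n\}$ with a common fixed point satisfies *condition (I)* if, whenever $\{z_n\}$ is bounded and $z_n-U_nz_n\to0$, all weak cluster points of $\{z_n\}$ lie in $\bigcap_nF(U_n)$.

**Lemma 2.4.** *Let $\{U_n\}$ satisfy condition (I).*

(1) *If $n_1<n_2<\cdots$, $\{z_j\}$ is bounded and $z_j-U_{n_j}z_j\to0$, then all weak cluster points of $\{z_j\}$ lie in $\bigcap_nF(U_n)$.*

(2) *If $v\notin\bigcap_nF(U_n)$, then $\liminf_n\|v-U_nv\|>0$.*

**Proof.** For (1), place $z_j$ at the index $n_j$ and a common fixed point at every other index, and apply condition (I). For (2), apply (1) to the constant sequence $v$. □

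## 3. Main results

In this section, we prove two strong convergence theorems and then show that their growth conditions are sharp in the sense described above. The convergence theorems use the following hypothesis.

**(H)** $E$ is a uniformly convex and smooth Banach space, $V$ is a smooth Banach space, and $A\colon E\to V$ is bounded and linear. The mappings $S_n\colon E\to E$ and $T_n\colon V\to V$ are $\theta_n$- and $\tau_n$-generalized demimetric, respectively. Both sequences satisfy condition (I), and

$$\mathbf G=\bigcap_nF(S_n)\cap A^{-1}\Big(\bigcap_nF(T_n)\Big)\neq\emptyset.$$

The set $\mathbf G$ is closed and convex. Fix $u\in E$ and put $z_0=P_{\mathbf G}u$ and $d=\|u-z_0\|$. Define

$$\rho_{n,1}(x)=\|x-S_nx\|,\qquad g_{n,1}(x)=J_E(x-S_nx),$$
$$\rho_{n,2}(x)=\|Ax-T_nAx\|,\qquad g_{n,2}(x)=A^*J_V(Ax-T_nAx),$$

and $\rho_n=\max\{\rho_{n,1},\rho_{n,2}\}$. The following quantities appear in the proofs but not in the methods:

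$$\sigma_{n,1}=\operatorname{sgn}\theta_n,\qquad\sigma_{n,2}=\operatorname{sgn}\tau_n,\qquad\mu_n=\max\{|\theta_n|,\|A\||\tau_n|\}.$$

**Lemma 3.1.** *Assume (H).*

(1) *If $\rho_{n,i}(x)>0$, then $f_{n,i}(x):=g_{n,i}(x)/\|g_{n,i}(x)\|$ is well defined and*

$$\sigma_{n,i}\langle x-z_0,f_{n,i}(x)\rangle\ge\rho_{n,i}(x)/\mu_n.\tag{2}$$

(2) *If $n_1<n_2<\cdots$, $\rho_{n_j}(y_j)\to0$ and $\limsup_j\|y_j-u\|\le d$, then $y_j\to z_0$.*

**Proof.** (1) Applying (1) to $T_n$, $Ax$ and $Az_0$ gives $\tau_n\langle x-z_0,g_{n,2}(x)\rangle\ge\rho_{n,2}(x)^2>0$. Hence $0<\|g_{n,2}(x)\|\le\|A\|\rho_{n,2}(x)$, and (2) follows for $i=2$. The case $i=1$ is the same with $I$ in place of $A$.

(2) Every subsequence of $\{y_j\}$ has a further subsequence converging weakly to some $w$. Along it $Ay_j\rightharpoonup Aw$, so $w\in\mathbf G$ by Lemma 2.4. Along the same subsequence,

$$d\le\|w-u\|\le\liminf\|y_j-u\|\le\limsup\|y_j-u\|\le d.$$

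Thus $w=z_0$, and the Kadec-Klee property gives strong convergence of the subsequence. The assertion follows. □

Both methods perform steps $n=1,2,\dots$, and step $n$ evaluates only $S_n$ and $T_n$. Consecutive steps are grouped into stages $j=1,2,\dots$, and stage $j$ returns a point $y_j$. The counter $n$ is never reset. Ties are broken by any fixed rule.

Our first method depends on a nondecreasing sequence $\{c_n\}$ with $c_1\ge1$.

**Algorithm A.** Stage $j$ starts with the list $\{u\}$. Step $n$ of this stage is as follows.

1. Let $x_n$ be an entry of the list nearest to $u$. If $\rho_n(x_n)\le1/j$, return $y_j=x_n$ and end the stage.
2. Otherwise choose $i$ with $\rho_{n,i}(x_n)>1/j$ and remove the entry $x_n$. For $s=\pm1$, put
$$C_n^s=Q(x_n)\cap\Big\{z:s\langle x_n-z,f_{n,i}(x_n)\rangle\ge\frac1{j^2c_n}\Big\},$$
and add $P_{C_n^s}u$ to the list if $C_n^s$ meets $B(u,j)$. If the list is now empty, return $y_j=u$ and end the stage.

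**Theorem 3.2.** *Assume (H). Let $\{c_n\}$ be nondecreasing with $c_1\ge1$ and*

$$\sum_{n=1}^\infty\frac1n\,\delta\Big(\frac t{c_n}\Big)=\infty,\quad\forall t\in(0,1].\tag{3}$$

*If $|\theta_n|+|\tau_n|=O(c_n)$, then every stage of Algorithm A is finite and $y_j\to P_{\mathbf G}u$.*

Condition (3) always holds for $c_n=1$. If $E$ is of power type $p$, it follows from $\sum1/(nc_n^p)=\infty$.

**Proof.** Suppose that stage $j$ starts at the index $m$ and never ends. For $t\ge0$, put

$$D_t=\|x_{m+t}-u\|\le j,\qquad\eta_t=j\,\delta\big(1/(j^3c_{m+t})\big).$$

The sequence $\{\eta_t\}$ is nonincreasing. By Lemma 2.2, an entry created at step $m+t$ has distance at least $D_t+\eta_t$ from $u$. In particular, $\{D_t\}$ is nondecreasing.

At the start of step $m+t$ the list has at most $t+1$ entries. Hence one of the $t+2$ steps $m+t,\dots,m+2t+1$ selects an entry created at a step $m+t'$ with $t\le t'\le2t$. Therefore

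$$D_{2t+1}\ge D_{t'}+\eta_{t'}\ge D_t+\eta_{2t}.$$

Taking $t=2^k-1$ and summing over $k\ge0$, we obtain $\sum_k\eta_{2^{k+1}}\le j$. On the other hand, (3) and monotonicity give $\sum_k\delta(j^{-3}/c_{2^k})=\infty$. Since $m+2^{k+1}\le2^{k+2}$ for large $k$, this is a contradiction. So every stage is finite.

Choose $C$ with $\mu_n\le Cc_n$ for all $n$, and let $j\ge\max\{C,d\}$. We claim that throughout stage $j$ the list has an entry $w$ with $z_0\in Q(w)$. This holds initially. If such an entry $x_n$ is removed, then (2) gives

$$\sigma_{n,i}\langle x_n-z_0,f_{n,i}(x_n)\rangle\ge\frac1{jCc_n}\ge\frac1{j^2c_n}.$$

Thus $z_0\in C_n^s\cap B(u,j)$ for $s=\sigma_{n,i}$. So $w'=P_{C_n^s}u$ is added to the list, and $z_0\in Q(w')$. This proves the claim.

The list is therefore never empty, and the stage ends with $y_j=x_{n_j}$ and $\rho_{n_j}(y_j)\le1/j$ for some index $n_j$ of the stage. Since $z_0\in Q(w)$ implies $\|w-u\|\le d$, the choice of $x_{n_j}$ gives $\|y_j-u\|\le d$. Lemma 3.1(2) completes the proof. □

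**Remark 3.3.** If the signs are known, we may keep only $s=\sigma_{n,i}$. The list then has one entry and $D_{t+1}\ge D_t+\eta_t$. The same proof works with (3) replaced by $\sum_n\delta(t/c_n)=\infty$ for all $t\in(0,1]$. For power type $p$, this allows $c_n=n^{1/p}$.

In Algorithm A, one evaluation advances only one entry of the list. Next, we use a second evaluation to attach a pair of signs to every entry. A single cut can then act on many entries at once.

For $i=1,2$, the *probe* $v_i$ is the first of the points $x_n$ generated below with $\rho_{n,i}(x_n)>0$, if there is one. It is available from the next step on and is never changed, even in later stages. We call $i$ *active* at step $n$ if $v_i$ is available and $\rho_{n,i}(v_i)>0$.

A *run* has parameters $0<\gamma\le r$ and $\varepsilon>0$. Put $\beta=\gamma/(72r)$. The run maintains a list of entries $(w,a)$, where $w\in B(u,r)$ is a point and $a>0$ is its weight. For $x\in E$ and a unit functional $f$, the *test* $(x,f)$ acts on an entry as follows. If $\langle x-w,f\rangle\ge\gamma$, the entry *passes* and is unchanged. Otherwise put

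$$C=Q(w)\cap\{z:\langle x-z,f\rangle\ge2\gamma\}.$$

The entry is *corrected* to $(P_Cu,\beta a)$ if $C$ meets $B(u,r)$, and is deleted if not. A correction preserves any labels on the entry.

The run starts with the list $\{(u,1)\}$ and *fails* as soon as the list is empty. Step $n$ of the run is as follows.

1. For $i=1$ and then $i=2$, do the following. If $i$ is active, replace each entry by two copies of the same weight, labelled $s_i=1$ and $s_i=-1$, and apply to each copy the test $(v_i,s_if_{n,i}(v_i))$. If $i$ is not active, label every entry $s_i=1$.
2. Choose a label $(s_1,s_2)$ of largest total weight, and let $x_n$ be the weighted mean of the points with this label. If $\rho_n(x_n)\le\varepsilon$, the run *succeeds* with output $x_n$.
3. Otherwise choose $i$ with $\rho_{n,i}(x_n)>\varepsilon$. Apply the test $(x_n,s_if_{n,i}(x_n))$ to every entry with the chosen label. Then erase all labels.

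Thus $S_n$ is evaluated at most at $v_1$ and $x_n$, and $T_n$ at most at $Av_2$ and $Ax_n$. For $\kappa\ge1$, define the increasing function

$$\Lambda(\kappa)=1+\frac{72\kappa\log(72\kappa)}{\delta(1/\kappa)}.$$

**Lemma 3.4.** *Under (H), every run ends after at most $\Lambda(r/\gamma)$ steps.*

**Proof.** If $w$ is corrected to $w'$ by a test $(x,f)$, then $w'\in Q(w)$ and $\|w-w'\|\ge\langle w-w',f\rangle>\gamma$. By Lemma 2.2, the history of any entry contains at most $m=1/\delta(\gamma/r)$ corrections. Hence every entry has weight at least $\beta^m$.

In part 1, at most one of the two copies of an entry passes its test. So part 1 multiplies the total weight by at most $(1+\beta)^2$.

Let $W$ be the total weight after part 1, and suppose that part 3 is executed. The chosen label has weight at least $W/4$. On the entries with this label, the function

$$h(w)=\langle x_n-w,s_if_{n,i}(x_n)\rangle$$

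has weighted mean $0$, and $h\ge-2r$ because $x_n,w\in B(u,r)$. If $\pi$ is the proportion of their weight on which $h<\gamma$, then $0\ge(1-\pi)\gamma-2r\pi$. Hence $\pi\ge\gamma/(3r)$. The entries that do not pass thus have weight at least $\gamma W/(12r)=6\beta W$, and they lose at least half of it.

A complete step therefore multiplies the total weight by at most

$$(1+\beta)^2(1-3\beta)\le e^{-\beta}.$$

If the list is nonempty after $k$ complete steps, then $\beta^m\le e^{-\beta k}$, that is, $k\le m\beta^{-1}\log(1/\beta)$. This is the required bound. □

**Algorithm B.** In stage $j$, perform runs with $\gamma=2^{-j}$, $\varepsilon=1/j$ and successively $r=1/j,2/j,\dots,j$, until one succeeds. Return its output as $y_j$. If all the runs fail, return $y_j=u$.

By Lemma 3.4, the first $j$ stages take at most $N_j:=j^3\Lambda(j2^j)$ steps.

**Theorem 3.5.** *Assume (H), and suppose that*

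$$\max_{n\le N_j}(|\theta_n|+|\tau_n|)=o(2^j/j).\tag{4}$$

*Then the outputs of Algorithm B satisfy $y_j\to P_{\mathbf G}u$. Condition (4) holds in each of the following cases:*

(i) *$\{\theta_n\}$ and $\{\tau_n\}$ are bounded;*

(ii) *$E$ is of power type $p$ and $|\theta_n|+|\tau_n|=O\big(n^{1/(p+1)}/\log^4(n+1)\big)$.*

**Proof.** Call $i$ *relevant* if the probe $v_i$ is ever defined. If $i$ is not relevant, then $\rho_{n,i}(x_n)=0$ for every generated $x_n$, so $i$ is never active and is never chosen in part 3. If $v_1$ is defined, it is not a common fixed point of $\{S_n\}$. If $v_2$ is defined, then $Av_2$ is not a common fixed point of $\{T_n\}$. By Lemma 2.4(2), $\liminf_n\rho_{n,i}(v_i)>0$ for each relevant $i$.

Every index $n$ of stage $j$ satisfies $j\le n\le N_j$. Hence, for all large $j$, we have $j\ge d$, the relevant probes are available before stage $j$, and

$$2\cdot2^{-j}\mu_n\le1/j,\qquad\rho_{n,i}(v_i)\ge1/j\tag{5}$$

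for every index $n$ of the stage and every relevant $i$. Fix such a $j$. We show that a run of this stage with $r\ge d$ cannot fail.

Call an entry $(w,a)$ *good* if $z_0\in Q(w)$. The initial entry is good. Suppose that a test $(x,f)$ satisfies

$$\langle x-z_0,f\rangle\ge2\gamma.\tag{6}$$

Then a good entry either passes, or has $z_0\in C\cap B(u,r)$ and is corrected to a good entry.

Consider a good entry at the start of step $n$. In part 1, follow the copy with $s_i=\sigma_{n,i}$ for each relevant $i$. By (2) and (5), the tests applied to this copy satisfy (6), so it remains good. If its label is not chosen, part 3 does not affect it. If its label is chosen and part 3 is executed, then the index $i$ used there is relevant, $s_i=\sigma_{n,i}$ and $\rho_{n,i}(x_n)>1/j$. Again (2) and (5) give (6). So the list always contains a good entry, and by Lemma 3.4 the run succeeds.

It follows that stage $j$ ends with a successful run with $r\le d+1/j$. Its output $y_j=x_{n_j}$ satisfies

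$$\|y_j-u\|\le d+1/j,\qquad\rho_{n_j}(y_j)\le1/j.$$

Lemma 3.1(2) gives $y_j\to z_0$.

In case (i), condition (4) is clear. In case (ii), we have $N_j\le Cj^{p+5}2^{(p+1)j}$ for some constant $C$. The function $t^{1/(p+1)}/\log^4(t+1)$ eventually increases to infinity, so the left side of (4) is

$$O\big(j^{(p+5)/(p+1)-4}\,2^j\big).$$

Since $p\ge2$, this is $O(j^{-5/3}2^j)=o(2^j/j)$. □

We now turn to lower bounds. They hold already for $V=E$, $A=I$, $T_n=I$ and $u=0$.

An *$\ell$-point method* is a deterministic procedure that has access to $\{S_n\}$ only through values, evaluates each $S_n$ at no more than $\ell$ points, and produces a sequence $\{y_j\}$. The evaluations may be made in any order and may depend on all earlier answers. Memory and computation are unrestricted.

For $c=\{c_n\}$ with $c_n\ge1$, let $\mathcal S(c)$ be the class of sequences of $\theta_n$-generalized demimetric mappings $S_n\colon E\to E$ with $|\theta_n|\le c_n$ that satisfy condition (I) and have exactly one common fixed point. A method, which may depend on $c$, *solves* $\mathcal S(c)$ if, for every member of the class, $\{y_j\}$ converges at least weakly to that point.

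**Lemma 3.6.** *Let $E$ be uniformly convex and smooth, and let $L>0$. Let $X_n\subset E$ be finite sets, and for $x\in X_n$ let $\varphi_{n,x}\in E^*$ satisfy $0<\|\varphi_{n,x}\|\le L$. Suppose that $q\in E$ and $\sigma_n\in\{-1,1\}$ satisfy*

$$\sigma_n\langle x-q,\varphi_{n,x}\rangle\ge1/c_n,\quad\forall n\in\mathbb N,\ x\in X_n.\tag{7}$$

*Then there is $\{S_n\}\in\mathcal S(c)$ with common fixed point $q$ such that*

$$S_nx=x-\frac1{2L}J^{-1}\Big(\frac{\varphi_{n,x}}{\|\varphi_{n,x}\|}\Big),\quad\forall n\in\mathbb N,\ x\in X_n.\tag{8}$$

*If $J$ is norm continuous, the mappings $S_n$ can be taken continuous.*

**Proof.** Put $\lambda=1/(2L)$ and $\omega_{n,x}=\lambda\sigma_n\varphi_{n,x}/\|\varphi_{n,x}\|$. For each $n$, choose pairwise disjoint closed balls $B_{n,x}$, centered at the points $x\in X_n$, with positive radii at most $1/(2Lc_n)$. For $z\in B_{n,x}$, (7) gives $\sigma_n\langle z-q,\varphi_{n,x}\rangle\ge1/(2c_n)$. Hence

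$$c_n\langle z-q,\omega_{n,x}\rangle\ge\lambda^2=\|\omega_{n,x}\|^2.\tag{9}$$

In particular, $q\notin B_{n,x}$.

Let $\chi_n\colon E\to[0,1]$ be continuous, equal to $1$ on $X_n$ and to $0$ outside the balls. Define

$$h_n(z)=(1-\chi_n(z))J(z-q)+\chi_n(z)\omega_{n,x}\quad\text{for }z\in B_{n,x},$$

and $h_n(z)=J(z-q)$ outside the balls. Put $S_nz=z-\sigma_nJ^{-1}h_n(z)$. Then (8) holds, $S_nq=q$, and $S_n$ is continuous if $J$ is.

The set $\{h\in E^*:c_n\langle z-q,h\rangle\ge\|h\|^2\}$ is convex and contains $J(z-q)$. By (9), it contains $h_n(z)$. Therefore

$$\sigma_nc_n\langle z-q,J(z-S_nz)\rangle\ge\|z-S_nz\|^2.\tag{10}$$

For $z\in B_{n,x}$, write $\chi=\chi_n(z)$. Pairing $h_n(z)$ with $z-q$ gives $\|h_n(z)\|\ge(1-\chi)\|z-q\|$. The triangle inequality gives $\|h_n(z)\|\ge\chi\lambda-(1-\chi)\|z-q\|$. Adding these, we get $\|h_n(z)\|\ge\chi\lambda/2$. By considering $\chi\ge1/2$ and $\chi<1/2$, we obtain

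$$\|z-S_nz\|\ge\min\{\lambda/4,\|z-q\|/2\},$$

which also holds outside the balls. Hence $F(S_n)=\{q\}$ and condition (I) holds. By (10), $S_n$ is $\sigma_nc_n$-generalized demimetric. □

**Theorem 3.7.** *Let $E$ be a uniformly convex and smooth Banach space containing an isomorphic copy of $\ell^p$, where $1<p<\infty$. Let $\{c_n\}$ be nondecreasing with $c_1\ge1$.*

(i) *If $\sum_nn^{-1}c_n^{-p}<\infty$, then no $1$-point method solves $\mathcal S(c)$.*

(ii) *If $\sum_nn^{-1/(p+1)}c_n^{-p}<\infty$, then for every $\ell\in\mathbb N$, no $\ell$-point method solves $\mathcal S(c)$.*

*If $J$ is norm continuous, both assertions remain true when the class is restricted to continuous mappings.*

**Proof.** By the Hahn–Banach theorem, there is a countably infinite biorthogonal system $\{e_\alpha,e_\alpha^*\}$ with $\|e_\alpha^*\|\le L_0$ such that $\sum a_\alpha e_\alpha$ converges whenever $\sum|a_\alpha|^p<\infty$. We relabel the system as needed and reserve one vector $e_0$.

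In each case, we answer the requests of a given method by (8), with functionals $\varphi_{n,x}$ that vanish at $e_0$. A repeated request receives the same answer. Let $X_n$ be the set of points at which $S_n$ is evaluated during the whole computation. We shall find $q$ and $\{\sigma_n\}$ satisfying (7). Then $q+e_0$ satisfies (7) as well. Lemma 3.6 gives two members of $\mathcal S(c)$ with different fixed points on which the method behaves identically, so it fails on one of them.

(i) Put $I_0=\{1,2,3\}$ and $I_k=\{n:2^{2^k}\le n<2^{2^{k+1}}\}$ for $k\ge1$. Put

$$m_k=64\cdot2^k,\qquad a_k=4/c_{\min I_k}.$$

For $k\ge1$, we have $\sum_{n\in I_{k-1}}1/n\ge2^{k-1}\log2$. So the hypothesis and monotonicity give $\sum_km_ka_k^p<\infty$. Assign to $I_k$ the vectors $e_{k,1},\dots,e_{k,m_k}$.

Suppose that $S_nx$ is requested with $n\in I_k$. Put $\xi_i=\langle x,e_{k,i}^*\rangle$ and take $L=L_0$.

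- If $|\xi_i|\le a_k/2$ for some $i$, use $\varphi_{n,x}=e_{k,i}^*$ for the least such $i$.
- Otherwise use $\varphi_{n,x}=m_k^{-1}\sum_it_ie_{k,i}^*$, where $t_i=\operatorname{sgn}\xi_i$.

For each $k$, fewer than $2^{2^{k+1}}$ sign vectors $t$ occur. For a fixed $t$ and independent uniform signs $s_i$, Hoeffding's inequality [9] gives

$$\Pr\Big(\sum_it_is_i>m_k/4\Big)\le e^{-m_k/32}=e^{-2^{k+1}}.$$

Hence there are signs $s_{k,i}$ with $\sum_it_is_{k,i}\le m_k/4$ for all these $t$. Put

$$q=\sum_ka_k\sum_is_{k,i}e_{k,i}.$$

In the first case, $|\langle x-q,\varphi_{n,x}\rangle|\ge a_k/2$. In the second, $\langle x-q,\varphi_{n,x}\rangle\ge a_k/2-a_k/4$. Since $a_k/4\ge1/c_n$ and $X_n$ has at most one point, (7) holds for a suitable $\sigma_n$.

(ii) For $k\ge0$, put

$$I_k=\{n:2^k\le n<2^{k+1}\},\quad\gamma_k=1/c_{2^k},\quad M_k=\lceil2^{k/(p+1)}\rceil,\quad D_k=M_k\gamma_k.$$

By Cauchy condensation,

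$$\sum_k2^{kp/(p+1)}\gamma_k^p<\infty.\tag{11}$$

Assign to $I_k$ the vectors $e_{k,1},\dots,e_{k,M_k}$. Assign to each pair $(n,t)$ with $1\le t\le\ell$ two further vectors $e_{n,t,1}$ and $e_{n,t,2}$.

Suppose that $x$ is the $t$-th distinct point at which $S_n$ is evaluated, where $n\in I_k$. Put $\xi_b=\langle x,e_{k,b}^*\rangle$ and define a functional $\zeta$ as follows.

- If $\xi_b\ge\gamma_k/2$ for some $b$, take the least such $b$ and put $\zeta=(\gamma_k/\xi_b)e_{k,b}^*$. We say that this request *marks* $b$.
- Otherwise $\sum_b\xi_b<D_k/2$, and we put
$$\zeta=-\frac{\gamma_k}{D_k-\sum_b\xi_b}\sum_be_{k,b}^*.$$
This request marks nothing.

In both cases $\|\zeta\|\le2L_0$, and for every $b\le M_k$,

$$\langle x-D_ke_{k,b},\zeta\rangle\le\gamma_k,\quad\text{with equality unless the request marks }b.\tag{12}$$

Next choose $\alpha_1,\alpha_2$ with $|\alpha_1|+|\alpha_2|=1$ such that $\psi=\alpha_1e_{n,t,1}^*+\alpha_2e_{n,t,2}^*$ vanishes at $x$. Put

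$$w_{n,t}=(\operatorname{sgn}\alpha_1)e_{n,t,1}+(\operatorname{sgn}\alpha_2)e_{n,t,2},$$

so that $\langle w_{n,t},\psi\rangle=1$. We answer with $\varphi_{n,x}=\zeta+\psi$ and $L=3L_0$. This functional is nonzero, since it takes the value $1$ at $w_{n,t}$.

At most $\ell2^k$ distinct requests have $n\in I_k$. So some $b_k\le M_k$ is marked by at most $\ell2^k/M_k$ of them. Let $B_k$ be the set of $n\in I_k$ for which some request to $S_n$ marks $b_k$. Define

$$q=\sum_k\Big(D_ke_{k,b_k}+2\gamma_k\sum_{n\in B_k}\sum_{t=1}^{|X_n|}w_{n,t}\Big).$$

The sum of the $p$-th powers of the absolute values of its coefficients is at most

$$\sum_k\Big(M_k^p\gamma_k^p+\frac{2\ell^22^k}{M_k}(2\gamma_k)^p\Big)\le2^p(1+2\ell^2)\sum_k2^{kp/(p+1)}\gamma_k^p.$$

This is finite by (11), so $q\in E$.

Let $n\in I_k$ and $x\in X_n$. If $n\notin B_k$, then (12) gives $\langle x-q,\varphi_{n,x}\rangle=\gamma_k$, and we take $\sigma_n=1$. If $n\in B_k$, then (12) gives

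$$\langle x-q,\varphi_{n,x}\rangle\le\gamma_k-2\gamma_k=-\gamma_k,$$

and we take $\sigma_n=-1$. Since $\gamma_k\ge1/c_n$, (7) holds. □

Combining Theorems 3.2, 3.5 and 3.7, we obtain the thresholds.

**Corollary 3.8.** *Let $E$ be smooth, of power type $p$, and contain an isomorphic copy of $\ell^p$.*

(1) *For nondecreasing $\{c_n\}$ with $c_1\ge1$, some $1$-point method solves $\mathcal S(c)$ if and only if $\sum_n1/(nc_n^p)=\infty$.*

(2) *Let $\ell\ge2$ and $c_n=n^\alpha$ with $\alpha\ge0$. Some $\ell$-point method solves $\mathcal S(c)$ if $\alpha<1/(p+1)$, and none does if $\alpha>1/(p+1)$.*

The corollary applies to infinite-dimensional Hilbert spaces with $p=2$. It also applies to $L^r[0,1]$, $1<r<\infty$, with $p=\max\{r,2\}$, because this space contains copies of $\ell^r$ and $\ell^2$. In these spaces $J$ is norm continuous, so the counterexamples consist of continuous mappings.

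For $c_n=n^{1/p}$, Remark 3.3 solves the problem with one evaluation when the signs are given, whereas no $\ell$-point method solves it without them. For $\ell\ge2$, a logarithmic gap remains between Theorems 3.5(ii) and 3.7(ii). In particular, we do not decide the case $\alpha=1/(p+1)$.

## 4. Applications

In this section, we apply Theorems 3.2 and 3.5 to two standard classes of mappings.

Let $M$ be a maximal monotone operator from a uniformly convex and smooth Banach space into its dual. For $s>0$, its metric resolvent $R_s^M$ is defined by

$$J(x-R_s^Mx)/s\in MR_s^Mx,$$

and $F(R_s^M)=M^{-1}0$; see [24]. If $M^{-1}0\neq\emptyset$, then $R_s^M$ is $1$-generalized demimetric [10]. The next theorem solves the split common null point problem of [25] when the residuals of the resolvents are observed only up to unknown factors of either sign.

**Theorem 4.1.** *Let $E$ and $V$ be uniformly convex and smooth, and let $A\colon E\to V$ be bounded and linear. Let $M$ and $B$ be maximal monotone operators on $E$ and $V$ with $\mathbf G=M^{-1}0\cap A^{-1}(B^{-1}0)\ne\emptyset$. Suppose that $s_n,t_n,|a_n|,|b_n|\ge b>0$, and put*

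$$S_n=I-a_n(I-R_{s_n}^M),\qquad T_n=I-b_n(I-R_{t_n}^B).$$

*If $\{a_n\}$ and $\{b_n\}$ are bounded, then the outputs of Algorithm A with $c_n=1$, and those of Algorithm B, converge strongly to $P_{\mathbf G}u$. If $E$ is of power type $p$, the conclusion for Algorithm B holds whenever $|a_n|+|b_n|=O(n^\alpha)$ with $\alpha<1/(p+1)$.*

**Proof.** By the homogeneity of the duality mapping, $S_n$ is $a_n$-generalized demimetric with $F(S_n)=M^{-1}0$.

To verify condition (I), we argue as in [28]. Let $\{z_n\}$ be bounded with $z_n-S_nz_n\to0$, and put $w_n=R_{s_n}^Mz_n$. Then $z_n-w_n\to0$, and the elements $J_E(z_n-w_n)/s_n\in Mw_n$ tend to $0$ in norm. By monotonicity, every weak cluster point $w$ of $\{z_n\}$ satisfies $\langle y-w,y^*\rangle\ge0$ whenever $y^*\in My$. Maximality gives $0\in Mw$.

The same argument applies to $\{T_n\}$. Hence (H) holds, and the result follows from Theorems 3.2 and 3.5. □

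In a Hilbert space, a mapping $U$ is an *$s$-strict pseudo-contraction*, where $0\le s<1$, if

$$\|Ux-Uy\|^2\le\|x-y\|^2+s\|(I-U)x-(I-U)y\|^2$$

for all $x,y$. A mapping $B$ is *$a$-inverse strongly monotone*, where $a>0$, if $\langle x-y,Bx-By\rangle\ge a\|Bx-By\|^2$ for all $x,y$. When they have fixed points, $U$ and $I+B$ are $\frac2{1-s}$- and $(-\frac1a)$-generalized demimetric, respectively [10]. The following theorem allows the two types to be mixed in an unknown order.

**Theorem 4.2.** *Let $H_1$ and $H_2$ be Hilbert spaces, and let $A\colon H_1\to H_2$ be bounded and linear. Let $S_n\colon H_1\to H_1$ and $T_n\colon H_2\to H_2$ form sequences satisfying condition (I), with $\mathbf G\ne\emptyset$ as in (H). Let $0<a\le1$ and $0\le\alpha<1/3$. Suppose that, for each $n$, each of $S_n$ and $T_n$ is either a $(1-an^{-\alpha})$-strict pseudo-contraction or of the form $I+B$ with $B$ $an^{-\alpha}$-inverse strongly monotone. Then the outputs of Algorithm B converge strongly to $P_{\mathbf G}u$.*

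**Proof.** Hypothesis (H) holds with $|\theta_n|,|\tau_n|\le2n^\alpha/a$. Since $H_1$ is of power type $2$, Theorem 3.5(ii) applies. □
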